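# Limit of the Dirichlet mixture posterior for the distribution function, at every nonincreasing density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the $\sqrt n$ limit of the posterior law of the distribution function when a nonincreasing density on $\mathbb R^+$ is given a Dirichlet mixture of uniforms as prior. The base measure has a continuous positive density and satisfies a weak moment condition. The true density is only assumed to be nonincreasing. It may be unbounded, discontinuous, or at infinite Kullback-Leibler divergence from almost every prior draw. On compact subintervals of $(0,\infty)$, the Bernstein-von Mises theorem holds whenever the true density is strictly decreasing on its support. On each interval where it is constant and positive, the limit has an explicit non-Gaussian component that depends on the prior. The convergence extends to the whole half-line under a condition linking the base measure to the true distribution, and the exponent in this condition cannot be improved.

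**Keywords:** Bernstein-von Mises theorem, Dirichlet process mixture, monotone density, credible band, Kullback-Leibler property, gamma process.

## 1 Introduction

This paper concerns the frequentist validity of Bayesian inference under a monotonicity constraint. By Williamson [20], the nonincreasing densities on $\mathbb R^+$ are the mixtures

$$f_P(x)=\int_{(x,\infty)}\theta^{-1}\,dP(\theta),\tag{1.1}$$

where $P$ is a probability measure on $(0,\infty)$. We write $F_P$ for the distribution function of $f_P$. The standard prior, going back to Brunner and Lo [3], takes $P\sim\mathrm{DP}(H,\alpha)$, the Dirichlet process with base probability $H$ and concentration $\alpha>0$. Throughout, we assume:

**(H)** $H$ has a continuous positive density $h$ on $(0,\infty)$, and $\int(\theta^{-\eta_0}+\log^+\theta)\,dH(\theta)<\infty$ for some $\eta_0>0$.

This covers the gamma, inverse gamma and lognormal laws.

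Let $X^n=(X_1,\dots,X_n)$ be an i.i.d. sample from a nonincreasing density $f_0$ with distribution function $F_0$. Wu and Ghosal [21] studied consistency of the posterior through the Kullback-Leibler property. Khazaei, Rousseau and Balabdaoui [10] replaced this property by a truncated version, and obtained consistency for bounded $f_0$ under tail conditions. Salomond [16] developed their method into the $L_1$ rate $(\log n/n)^{1/3}$ for bounded, compactly supported $f_0$, with a further logarithmic factor for exponential-type tails. He also pointed out the difficulty of obtaining Bernstein-von Mises results for mixtures. Pointwise rates are studied in [9, 16]. Wang and Ghosal [19] obtain coverage results by a different route, in which an unconstrained posterior is mapped into the monotone class.

Bernstein-von Mises theorems for distribution functions and smooth functionals are known for the Dirichlet process itself (Lo [12]) and for series, histogram and Gaussian priors [4, 5, 14]. Franssen, Nguyen and van der Vaart [7] treat a Euclidean parameter in certain semiparametric mixtures. For the prior (1.1), we know of no earlier result giving even the rate $n^{-1/2}$ for $F_P$.

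The frequentist theory is much more complete. For strictly concave $F_0$, the maximum likelihood estimator of $F_0$ is asymptotically equivalent to the empirical distribution function $\mathbb F_n$, and its limit is non-Gaussian where $f_0$ is flat. See Kiefer and Wolfowitz [11], Söhl [17] and Beare and Fang [1].

Our aim is the Bayesian counterpart of this theory. For every nonincreasing $f_0$, we find the limit of the posterior law of

$$Z_n=\sqrt n\,(F_P-F_0)\tag{1.2}$$

on compact subintervals of $(0,\infty)$. In particular, credible intervals for $F_0(x)$ have asymptotically exact coverage at every interior point $x$ of the support near which $f_0$ is not constant. This needs no smoothness, boundedness or tail assumption on $f_0$. Our limits hold in probability. The finite mixture priors of [10] are not treated.

The proof never bounds the marginal likelihood from below. It rests on an inequality valid for every data set, which says that a posterior draw nearly satisfies the optimality conditions of the maximum likelihood estimator. This inequality is given in Section 2.2. The limit theorems on compact intervals and on the half-line are stated in Sections 2.3.2 and 2.3.3. Section 3 shows that the half-line result fails, in a boundary case, for the prior and density simulated in [10]. The longer proofs are in Appendices A and B.

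## 2 Asymptotic shape of the posterior distribution

Put $\nu=\alpha H$, $N=n\mathbb F_n$ and $W_n=\sqrt n(\mathbb F_n-F_0)$. We use the same symbol for a function and for its increments over intervals, and $|G|$ for the total mass of a measure $G$. Positive constants $c,C$ may change from line to line.

### 2.1 Remarks on the Kullback-Leibler condition and on the prior

The Kullback-Leibler property can fail completely for the Dirichlet mixture. Indeed,
$$\mathrm{KL}(f_0,f_P)\ge \mathrm{KL}(f_0,f_H)-\int f_0f_P/f_H,$$
and the last integral has prior mean one. If $H$ is exponential and $f_0(x)=(1+x)^{-2}$, then $\mathrm{KL}(f_0,f_P)=\infty$ almost surely.

We use instead an exact product structure. Let $\mathcal G_\nu$ be the law of the gamma process with shape measure $\nu$ and unit scale, and set
$$\mathcal L_\nu(dG)=e^{|G|}\,\mathcal G_\nu(dG).$$
This is the infinite-dimensional Lebesgue measure of Tsilevich, Vershik and Yor [18]. For a finite measure $J$ on $(0,\infty)$, put
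$$\lambda(x)=J(x,\infty),\qquad \Lambda(x)=\int_0^x\lambda,\qquad \ell(\lambda)=\int\log\lambda\,dN-\Lambda(\infty).$$
The next lemma combines the usual gamma representation (see Lo and Weng [13]) with the multiplicative invariance found in [18].

**Lemma 2.1.** *There is a probability measure $\Pi_n(dJ)\propto e^{\ell(\lambda)}\mathcal L_\nu(dJ)$. Under it, $\Lambda/\Lambda(\infty)$ has the posterior law of $F_P$, and $\Lambda(\infty)\sim\mathrm{Gamma}(n+\alpha,1)$.*

*Proof.* Under $\mathcal G_\nu$, the measure $P=G/|G|$ is a Dirichlet process independent of $|G|\sim\mathrm{Gamma}(\alpha,1)$. Set $J(d\theta)=\theta^{-1}G(d\theta)$, so that $\lambda=|G|f_P$. Tilting $\mathcal G_\nu$ by $\prod_i\lambda(X_i)$ gives the stated laws, and the tilted measure is $e^{\ell(\lambda)}\mathcal L_\nu(dG)$.

For positive $g$ with $\log g\in L_1(\nu)$, we have $\int e^{-\int g\,dG}\mathcal L_\nu(dG)=e^{-\int\log g\,d\nu}$. Since $\log\theta\in L_1(\nu)$, the image of $\mathcal L_\nu$ under $G\mapsto J$ is a constant multiple of $\mathcal L_\nu$. □

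For $I=(a,b]$ with $0\le a<b<\infty$, define the *drop* and the *shape* of $\lambda$ on $I$ by
$$\mu(I)=\log\frac{\lambda(a)}{\lambda(b)},\qquad s_I(x)=\frac{\lambda(x)-\lambda(b)}{\lambda(a)-\lambda(b)}.$$
The shape on $(a,\infty)$ is $\lambda/\lambda(a)$.

Partition $(0,\infty)$ into finitely many intervals. By the neutrality of the Dirichlet process (Doksum [6]), $\mathcal L_\nu$ is a product measure in $\log\lambda(0)$, the drops and the shapes. The shapes are survival functions of Dirichlet processes. The densities of $\log\lambda(0)$ and of $\mu(I)$ are proportional to

$$e^{\alpha\sigma}\quad(\sigma\in\mathbb R)\qquad\text{and}\qquad e^{-\nu(b,\infty)\sigma}(1-e^{-\sigma})^{\nu(I)-1}\quad(\sigma>0).\tag{2.1}$$

### 2.2 A posterior inequality without the Kullback-Leibler property

A *site* is an interval $I=(a,b]$ as above, or one of the points $0$ and $\infty$. For an interval, let $\psi_I$ equal $1$ on $(0,a]$, $\lambda(a)s_I/\lambda$ on $I$, and $0$ beyond $b$. This function is nonincreasing. For the two points, put $\psi_0\equiv0$ and $\psi_\infty\equiv1$, with the conventions $\mu=\infty$ and $\nu=1$.

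Given disjoint sites $L$ and $R$, with $L$ on the left, let $\chi=\psi_R-\psi_L$. For $0<t<1$, the set $\{\chi>t\}$ is an interval with one end in the closure of $L$ and the other in the closure of $R$. Hence, for a signed measure $\xi$, the integral $\int\chi\,d\xi$ is an average of the $\xi$-masses of such intervals. Also,

$$\chi\lambda\le\lambda(b)\ \text{ on }L=(a,b],\qquad \chi\lambda\ge\lambda-\lambda(b)\ \text{ on }R=(a,b].\tag{2.2}$$

**Theorem 2.1.** *Under (H), for all positive data, all such $L,R$, all $0<u\le1/8$ and all $\kappa>0$,*

$$\Pi_n\Big[\mu(R)\ge4u,\ \int\chi\,\{d\Lambda-(1+3u)dN\}\ge\frac{2\kappa}u\Big]\le\frac{Ce^{-\kappa}}{\nu(L)},\tag{2.3}$$

$$\Pi_n\Big[\mu(L)\ge4u,\ \int\chi\,\{(1-3u)dN-d\Lambda\}\ge\frac{2\kappa}u\Big]\le\frac{Ce^{-\kappa}}{\nu(R)},\tag{2.4}$$

*where $C$ depends only on $\alpha$.*

We call the site whose drop is at least $4u$ the *donor*, and the other site the *recipient*. Only the base measure of the recipient enters the bound.

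*Proof of Theorem 2.1.* Multiply $\lambda$ by $1+t$ between the sites, keeping their shapes and leaving $\lambda$ unchanged beyond them. The result is $\lambda(1+t\chi)$. In the coordinates (2.1), this is a translation along a line.

For (2.3) take $1+t=e^{-s}$, and for (2.4) take $1+t=e^s$. In both cases an amount $s$ of drop passes from the donor to the recipient. If $u\le s\le2u$, then $u/2\le|t|\le3u$, and
$$\ell(\lambda(1+t\chi))-\ell(\lambda)\ge t\int\chi\,d(N-\Lambda)-t^2\int\chi\,dN.$$
On the event under consideration, the right side is at least $\kappa$.

Condition on the line, and parametrize it by $\sigma$ in the direction of the move. The conditional density is proportional to $e^{\ell(\sigma)}\pi(\sigma)$, where
$$\pi(\sigma)=e^{c_0\sigma}\big(1-e^{-(\sigma-\sigma_0)}\big)^{a_0-1}\big(1-e^{-(\sigma_1-\sigma)}\big)^{a_1-1},\qquad\sigma_0<\sigma<\sigma_1.$$
Here $|c_0|\le2\alpha$, and $a_0,a_1$ are the $\nu$-masses of the recipient and the donor. For a point site, the corresponding factor is absent and the corresponding end of the line is infinite.

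Let $D$ be the section of the event on this line, so that $D\subset(\sigma_0,\sigma_1-4u]$. We claim that
$$\int_{D\cap[\sigma'-2u,\sigma'-u]}\pi(\sigma)\,d\sigma\le\frac{Cu}{a_0}\,\pi(\sigma').$$
The first and third factors of $\pi$ change by a bounded ratio between $\sigma$ and $\sigma'$. So does the second if $\sigma'-\sigma_0\ge4u$. Otherwise the claim follows from $\int_0^zx^{a_0-1}dx=z^{a_0}/a_0$, with $z=\sigma'-\sigma_0$. Therefore
$$\int_De^{\ell}\pi\le\frac{e^{-\kappa}}u\int_D\pi(\sigma)\int_u^{2u}e^{\ell(\sigma+s)}\,ds\,d\sigma\le\frac{Ce^{-\kappa}}{a_0}\int e^\ell\pi.\qquad\square$$

### 2.3 Application to the distribution function

#### 2.3.1 Construction of the limit

Let $\tau=\sup\{x:f_0(x)>0\}\le\infty$. A *plateau* is a maximal open subinterval of $(0,\tau)$ on which $f_0$ is constant. There may be infinitely many. Let $S$ be the set of points of $(0,\tau)$ lying in no plateau. For a function $w$, let $\overline w$ be obtained from $w$ by linear interpolation across every plateau.

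Let $V=(a,b)$ be a plateau on which $f_0=\varphi$. For a finite measure $\rho$ on $V$, set
$$k_\rho(x)=\int_V\frac{(x\wedge\theta-a)(b-x\vee\theta)}{b-a}\,\rho(d\theta)\quad(x\in V),$$
and $k_\rho=0$ outside $V$. On $V$, this is the concave function with second derivative $-\rho$ that vanishes at both ends. Define

$$Q_V^w(d\rho)\propto e^{\Psi_V(\rho)}\,\mathcal L_{\nu|V}(d\rho),\qquad \Psi_V(\rho)=\frac1\varphi\int_V\Big(w-\overline w-\frac12k_\rho\Big)\,d\rho.\tag{2.5}$$

Divide each half of $V$ into shells, a shell of index $i\ge1$ lying at distance between $2^{-i-1}|V|$ and $2^{-i}|V|$ from the nearer end. We consider continuous $w$ such that, for every plateau,

$$|w-\overline w|\le C_V\,2^{-i/2}\sqrt{\log(i+1)}\quad\text{on the shells of index }i.\tag{2.6}$$

For dyadic $\delta\le1/4$, let $V^\delta=(a+\delta|V|,\,b-\delta|V|]$.

**Lemma 2.2.** *Under (H) and (2.6), formula (2.5) defines a probability measure. Let $e_\delta\ge0$ be measurable functions with $\sup e_\delta\to0$. As $\delta\to0$, the law of $k_\rho$ under the probability measure proportional to*
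$$\exp\Big\{\Psi_V(\rho)-\varphi^{-1}\int e_\delta\,d\rho\Big\}\,\mathcal L_{\nu|V^\delta}(d\rho)$$
*converges weakly, for the supremum norm, to its law under $Q_V^w$.*

*Proof.* Take $\rho\sim\mathcal G_{\nu|V}$, and apply the weight $\exp\{|\rho|+\Psi_V(\rho)-\varphi^{-1}\int e_\delta\, d\rho\}$ to its restriction to $V^\delta$. Both the weight and the function $k$ converge almost surely as $\delta\to0$. It remains to dominate the weights.

The masses $y_i$ of the shells are independent $\mathrm{Gamma}(a_i,1)$ variables, and $a_i\le C2^{-ci}$ by (H). Put $z_i=2^{-i/2}y_i$ and $b_i=C\sqrt{\log(i+1)}$. The kernel defining $k_\rho$ is nonnegative, and is at least $c2^{-i}$ within one shell. So all the weights are bounded by the product, over all shells, of
$$\max\{1,\exp(y_i+b_iz_i-cz_i^2)\}.$$
Splitting at $y_i=1$, the mean of this factor is at most
$$1+a_ie^{1+b_i}+Ca_ie^{Cb_i^2}\int_1^\infty y^{a_i-1}e^{-c2^{-i}y^2/2}\,dy\le1+Ca_i(i+1)^C.$$
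The product is therefore integrable, and dominated convergence gives both assertions. □

Let $B$ be a Brownian bridge and let $\rho_V\sim Q_V^w$, all independent. The limit process is

$$Z^w=\overline w+\overline{B\circ F_0}+\sum_Vk_{\rho_V}.\tag{2.7}$$

The summands $k_{\rho_V}$ are nonzero on disjoint sets. They reflect mixing mass of order $n^{-1/2}$ that the posterior keeps where the true mixing measure has none. Related finite-dimensional effects appear in Rousseau and Mengersen [15] and Bochkina and Green [2].

#### 2.3.2 Compact subintervals of $(0,\infty)$

By the Skorokhod representation theorem, we may realize the samples on one probability space so that $W_n\to W$ uniformly almost surely, where $W$ is a Brownian bridge composed with $F_0$. By the law of the iterated logarithm, $W$ satisfies (2.6) almost surely. Convergence of posterior laws below means that their bounded Lipschitz distance to the limit tends to zero in probability.

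**Theorem 2.2.** *Assume (H). For every nonincreasing density $f_0$ and every compact interval $T\subset(0,\infty)$, the posterior law of $Z_n$ in $C(T)$ converges to the law of $Z^W$ given $W$.*

The proof, which also shows that $Z^W$ is continuous on $T$, is in Appendices A and B.

**Corollary 2.1.** *Assume (H).*

*(i) For every $x\in S$, the posterior law of $\sqrt n(F_P-\mathbb F_n)(x)$ converges to $\mathcal N(0,F_0(x)(1-F_0(x)))$.*

*(ii) Suppose $f_0$ is strictly decreasing on $(0,\tau)$. Then the posterior law of $\sqrt n(F_P-\mathbb F_n)$ converges to that of $B\circ F_0$, for the supremum norm on any compact interval $T\subset(0,\infty)$. Moreover, let $\Phi(f)=\int\zeta(x)\phi(f(x))\,dx$, where $\phi\in C^2(0,\infty)$ and $\zeta$ has bounded variation and compact support in $(0,\tau)$. Put $g_0=\zeta\,\phi'(f_0)$. Then the posterior law of*
$$\sqrt n\{\Phi(f_P)-\Phi(f_0)\}-\int g_0\,dW_n$$
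*converges to $\mathcal N(0,\operatorname{Var}g_0(X_1))$.*

*(iii) If a plateau meets the interior of $T$, the limit in Theorem 2.2 is almost surely not Gaussian.*

In (i), and in (ii) when the variance is positive, equal-tailed credible intervals therefore have asymptotically exact coverage.

*Proof.* Part (i) and the first statement of (ii) are read from (2.7).

For the functional, let $T\subset(0,\tau)$ be a compact interval containing the support of $\zeta$. Since $F_P\to F_0$ and the densities are monotone, with high posterior probability $f_P$ is bounded above and away from zero on $T$, and $\int_T|f_P-f_0|\to0$. By Taylor's formula, $\sqrt n\{\Phi(f_P)-\Phi(f_0)\}$ differs from $\int g_0\,dZ_n$ by at most
$$C\sqrt n\int_T(f_P-f_0)^2=C\int_T(f_P-f_0)\,dZ_n.$$
By tightness, $Z_n$ is with high probability within $\epsilon$ of a function with Lipschitz constant $C_\epsilon$. As $f_P-f_0$ has bounded variation on $T$, the last integral is at most $C\epsilon+o(1)$. Finally, $Z\mapsto\int g_0\,dZ$ is continuous, by integration by parts.

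For (iii), take equally spaced points $x_1<x_2<x_3$ in $V\cap T$. Then $2Z^W(x_2)-Z^W(x_1)-Z^W(x_3)$ is the integral of a tent function against $\rho_V$. Since $Q_V^W$ is equivalent to $\mathcal G_{\nu|V}$, this variable is positive and not constant. □

#### 2.3.3 The whole half-line

Uniformity near $0$ and $\infty$ requires that $H$ not be too thin there. We use the condition

$$H(I)\ge\exp\{-A\,F_0(I)^{-\gamma}\}\quad\text{for all intervals }I\text{ with }F_0(I)>0.\tag{2.8}$$

It holds with $\gamma=1/p$ if $\int f_0\{\log^+(f_0/h)\}^p<\infty$. Indeed, by Markov's inequality, $\log(f_0/h)\le CF_0(I)^{-1/p}$ on a part of $I$ carrying half of its $F_0$-mass.

**Theorem 2.3.** *Assume (H), and let $f_0$ be a nonincreasing density satisfying (2.8) for some $A<\infty$ and $0<\gamma<1$. Then the convergence in Theorem 2.2 holds in $C[0,\infty]$.*

*If in addition $f_0$ is strictly decreasing on $(0,\tau)$, and $r_n$ is the posterior $p$-quantile of $\|F_P-\mathbb F_n\|_\infty$, with $0<p<1$, then*
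$$P_0^n\big[\|F_0-\mathbb F_n\|_\infty\le r_n\big]\to p.$$

*Proof of Theorem 2.3.* Proposition A.1 gives tightness in $C[0,\infty]$, and Appendix B identifies the limit. In the absence of plateaus, $\sqrt n\,r_n$ converges in probability to the $p$-quantile of $\|B\|_\infty$. The law of $\|B\|_\infty$ is continuous and is also the limit law of $\|W_n\|_\infty$. □

## 3 The inverse gamma example

The simulations in [10] use $f_0(x)=e^{-x}$ and an inverse gamma base measure, $h(\theta)\propto\theta^{-a-1}e^{-b/\theta}$. Corollary 2.1 applies to this pair. Since $F_0\{\log(f_0/h)>t\}\le C/t$, condition (2.8) holds with $\gamma=1$. This is not enough.

**Proposition 3.1.** *For this pair, there is $c>0$ such that*
$$\Pi_n\Big[\sup_{x\le n^{-1/4}}|Z_n(x)|>c\Big]\to1\quad\text{in probability.}$$
*Hence the convergence in $C[0,\infty]$ in Theorem 2.3 can fail for $\gamma=1$.*

*Proof.* Let $s=\epsilon n^{-1/4}$, with $\epsilon\le1/2$ and $16\epsilon^4<b/2$. Let $D$ be the event $\sup_{x\le2s}|\Lambda-nF_0|(x)\le ns^2/100$. With $G(d\theta)=\theta J(d\theta)$, we have $G(0,s]=\Lambda(s)-s\lambda(s)$. On $D$, for large $n$,
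$$\lambda(s)\ge\frac{\Lambda(2s)-\Lambda(s)}s\ge y_0:=n(1-3s),\qquad 1\le\Lambda(s/2)-\frac{\Lambda(s)}2\le G(0,s]\le4ns^2.$$

Given $G$ on $(s,\infty)$, its restriction to $(0,s]$ is a gamma process tilted by $\prod_{X_i\le s}\{1+J(X_i,s]/\lambda(s)\}$. The normalizing constant is at least one, so
$$\Pi_n(D)\le\int_{1\le G(0,s]\le4ns^2}\ \prod_{X_i\le s}\Big(1+\frac{J(X_i,s]}{y_0}\Big)\,d\mathcal G_\nu.$$
Since $f_0\le1$, the mean of the product over the data is at most $\exp\{nG(0,s]/y_0\}\le\exp\{(1+4s)G(0,s]\}$. Under $\mathcal G_\nu$, the variable $G(0,s]$ is gamma with shape $\nu(0,s]\le Ce^{-b/(2s)}$. Thus
$$E_0\Pi_n(D)\le Cn\exp\{16ns^3-b/(2s)\}\to0.$$
Finally, $ns^2=\epsilon^2\sqrt n$ and $F_0(2s)\{\Lambda(\infty)-n\}/\sqrt n\to0$. The claim follows with $c=\epsilon^2/200$. □

## A Tightness of the posterior

Put $\Delta_n=(\Lambda-nF_0)/\sqrt n$. We treat two cases together. In the *global case*, (2.8) holds with $\gamma<1$. In the *local case*, $f_0$ is arbitrary and we set $\gamma=1/2$. Let
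$$\beta=\frac{1-\gamma}2,\qquad m=\lfloor n^{1/(1+\gamma)}\rfloor,\qquad q=\frac nm.$$
Then $q\ge m^\gamma$ and $m^{-\beta}\le q/\sqrt n\le2m^{-\beta}$.

Let $t_0=0$, $t_j=F_0^{-1}(j/m)$ for $0<j<m$, and $t_m=\infty$. *Cell* $j$ is $(t_{j-1},t_j]$. Its length $l_j$ is nondecreasing in $j$. Let $K_n$ be the least constant $K$ such that

$$\big|N(t_i,t_j]/q-(j-i)\big|\le K(j-i)^\beta\qquad(0\le i<j\le m).\tag{A.1}$$

Rosenthal's inequality gives $E_0|W_n(t_j)-W_n(t_i)|^p\le C_p\{(j-i)/m\}^{p/2}$ for all $p\ge2$. As $\beta<1/2$, Kolmogorov's criterion shows that $K_n=O_P(1)$.

**Proposition A.1.** *Consider a sequence of data sets with $K_n\le K$. Under $\Pi_n$, the process $\Delta_n$ is tight in $C(T)$ for every compact interval $T\subset(0,\infty)$. If a plateau begins at $0$, then $T$ may contain $0$. In the global case, $T=[0,\infty]$ is allowed. If $\tau<\infty$, then $\Delta_n(\infty)-\Delta_n(\tau)\to0$ in $\Pi_n$-probability.*

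*Proof.* Put $r_j=\Lambda(t_{j-1},t_j]/q$ and $E_j=\sum_{i\le j}(1-r_i)$, so that $\Delta_n(t_j)=-qE_j/\sqrt n$. Monotonicity of $\lambda$ gives

$$e^{\mu(t_{i-1},t_j]}\ge\frac{r_i}{r_j}\,\frac{l_j}{l_i}\ge\frac{r_i}{r_j}\qquad(i\le j<m).\tag{A.2}$$

We shall bound the $\beta$-Hölder seminorm of $E$ on a nonrandom range of indices $[j_0,j_1]$.

**Choice of the range.** In the global case, take $j_0=0$ and $j_1=m$.

In the local case, take $j_1=m$ if $\tau<\infty$. If $\tau=\infty$, the nondecreasing function $\omega=-\log f_0\circ F_0^{-1}$ is not constant near $1$. Then there are points $v_+<1$, arbitrarily close to $1$, such that for some $c>0$,

$$\omega(v_++)-\omega(v_+-s)\ge cs\qquad(0<s<v_+).\tag{A.3}$$

To find one, maximize $\omega(v+)-cv$, for small $c$, over an interval $[v',v'']$ with $\omega(v'+)<\omega(v''+)$. This gives (A.3) for $s\le v_+-v'$, and monotonicity gives the rest after decreasing $c$. Put $j_1=\lceil mv_+\rceil+d_1$, where $d_1=\lceil m^{0.8}\rceil$.

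Similarly, take $j_0=0$ if a plateau begins at $0$. Otherwise choose $v_->0$, arbitrarily small, with $\omega(v_-+s)-\omega(v_--)\ge cs$, and put $j_0=\lfloor mv_-\rfloor-d_1$.

Call an index $y$ of the range a *peak* if $y\in\{j_0,j_1\}$ or $r_y<r_{y+1}$. Within a plateau, $r_j$ is nonincreasing. So in the local case there is $v_0>0$ such that, for large $n$, every nonzero peak is at least $2v_0m$. In the global case, put $v_0=0$.

Call a site *available* if it is $0$, $\infty$, or $(t_i,t_j]$ with $v_0m\le i<j\le j_1\wedge(m-1)$. In the local case, an available site of $k$ cells has $\nu$-mass at least $ck/m$, by (H). In both cases, its $\nu$-mass is at least $\exp\{-A'(m/k)^\gamma\}$ for some constant $A'$.

**Step 1: a bound for short distances.** We show that, with probability tending to one, all indices $x,y$ in the range with $|x-y|=d$ satisfy

$$|E_y-E_x|\le Cd^\beta(1+\kappa_1d^\gamma/q).\tag{A.4}$$

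Here $\kappa_1=C\log m$ in the local case and $\kappa_1=Cm^\gamma$ in the global case.

Apply Theorem 2.1 with $\kappa=\kappa_1$ and $u=d^{\beta-1}/40$. Do so for every $d\le m$, every donor that is a point or has endpoints on the grid, and every available recipient that is a point or a single cell. There are $O(m^4)$ events. If the constant in $\kappa_1$ is large, then with probability tending to one none of them occurs.

Fix $d$. Note that $2\kappa_1/(qu)=80\kappa_1d^{\beta+\gamma}/q$. By (A.1), any run of $k$ cells satisfies

$$|N/q-k|\le uk+Cd^\beta.\tag{A.5}$$

*Excess of mass.* Let $\Sigma$ be the maximum of $\sum_{y<j\le x}(r_j-1-12u)$ over $j_0\le y<x\le j_1$. Suppose $\Sigma>0$, and take a maximizer with least $y$. Then $y$ is a peak, $r_x\ge1+12u$, and the partial sums from $y$ up to any index not exceeding $x$ are nonnegative.

Let $L$ be cell $y$, or the point $0$ if $y=0$, and let $\xi=\{\Lambda-(1+3u)N\}/q$. By (A.5), a run of cells has $\xi$-mass at least $\sum(r_j-1-5u)-Cd^\beta$. Any part of one cell has $\xi$-mass at least $-C$. We construct a donor $R$ with

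$$\int\chi\,d\xi\ge\Sigma/2-Cd^\beta.\tag{A.6}$$

If $x=m$, take $R=\infty$. Otherwise put $\tilde r=\lambda(t_x)l_x/q$.

If $\tilde r<r_x/2$, let $R$ be cell $x$. Its drop exceeds $\log2$, and (2.2) gives $\int_R\chi\,d\Lambda\ge qr_x/2$. Since the partial sum up to $x-1$ is nonnegative, (A.6) follows.

If $\tilde r\ge r_x/2$, put $x'=x-1$ when $r_x\le4$, and $x'=x$ otherwise. In both situations, $r_j\ge(1+12u)e^{-\mu(t_{x'},t_j]}$ for $x'<j<m$. Let $p\le m$ be the first index beyond $x'$ with $\mu(t_{x'},t_p]\ge4u$, the drop being infinite for $p=m$. Take $R=(t_{x'},t_p]$, or $R=\infty$ if $p=m$. Then $r_j\ge1+5u$ for $x'<j<p$. So every interval from $L$ to $R$ has $\xi$-mass at least $\Sigma-Cd^\beta$, and (A.6) holds.

Since the event in (2.3) does not occur, $\Sigma\le Cd^\beta(1+\kappa_1d^\gamma/q)$.

*Deficit of mass.* Now let $\Sigma$ be the maximum of $\sum_{x<j\le y}(1-12u-r_j)$ over $j_0\le x<y\le j_1$. Suppose $\Sigma>1$, and take a maximizer with greatest $y$. Then $y\ge x+2$, the index $y$ is a peak, and $r_{x+1},r_y\le1-12u$. Let $R$ be cell $y$, or $\infty$ if $y=m$, and let $\xi=\{(1-3u)N-\Lambda\}/q$.

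Let $p\le x$ be the greatest index with $\mu(t_p,t_{x+1}]\ge4u$, and take $L=(t_p,t_{x+1}]$. If there is no such index, take $L=0$ and $p=-1$. By (A.2), $r_j\le1-5u$ for $p+1<j\le x$. If $p\ge0$, then (2.2) bounds the integral of $\chi\,d\Lambda$ over cell $p+1$ by $\lambda(t_{x+1})l_{x+1}\le q$. That cell therefore contributes at least $-1$ to $\int\chi\,d\xi$.

The remaining part of $\chi$ is an average of indicators of intervals that start in $[t_{p+1},t_{x+1}]$ and end in $[t_{y-1},t_y]$. Their incomplete cells have $r_j\le1$. By (A.5), each such interval has $\xi$-mass at least $\Sigma-Cd^\beta$. Now (2.4) gives the same bound on $\Sigma$ as before.

Since $12ud\le d^\beta$, the two bounds prove (A.4).

In particular, $r_j\le C$ for all cells of the range. Moreover, $|E_y-E_x|\le Cd^\beta$ for $d\le d_0$, where $d_0=m^{0.9}$ in the local case and $d_0$ is any fixed constant in the global case.

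We also need donors at the ends of the range. Suppose $j_1<m$, and consider its last $k$ cells, where $k\ge cm^{0.9}$. By (A.4), one of the first $d_1$ of them has $r_i\ge1-Cm^{-0.6}$, and one of the last $d_1$ has $r_j\le1+Cm^{-0.6}$. By (A.3), $\log(l_j/l_i)\ge ck/m$. So (A.2) gives, for large $n$,

$$\mu(t_{j_1-k},t_{j_1}]\ge ck/m\ge k^{\beta-1}/10.\tag{A.7}$$

The same argument applies to the first $k$ cells of the range when $j_0>0$.

**Step 2: all distances.** We examine a pair that attains the Hölder seminorm, a device borrowed from the regularity method of Ishii and Lions [8].

For each power of two $k\le m$, consider the following sites: the two points, the bounded grid intervals whose endpoint indices are multiples of $k$, and the end blocks in (A.7). Apply Theorem 2.1 with
$$u=k^{\beta-1}/40,\qquad\kappa=\kappa_0(m/k)^\gamma$$
to all pairs whose recipient is available and is a point or has $k$ cells. The probability that any of these events occurs is at most
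$$C\sum_k(m/k)^4\exp\{-(\kappa_0-A')(m/k)^\gamma\},$$
which is arbitrarily small for large $\kappa_0$. Assume that none occurs and that (A.4) holds. Note that $2\kappa/(qu)\le80\kappa_0k^\beta$.

Let
$$M=\max_{j_0\le x\ne y\le j_1}\frac{E_y-E_x}{|x-y|^\beta}$$
be attained at $(x,y)$, and put $d=|x-y|$. Fix $\eta>0$ with $(2\eta)^\beta\le1/4$, and with $\eta\le v_0/2$ in the local case. By Step 1, we may suppose that $M$ is large and that $d>d_0\ge1/\eta$. Choose a power of two $k\in(\eta d/2,\eta d]$.

*The recipient.* We have $E_j\le E_x+M|j-x|^\beta$ throughout the range, with equality at $y$. Strict concavity shows that $y$ is a peak. If $y=0$ or $y=m$, use the corresponding point site. Otherwise use a block of $k$ cells from our family, lying within $2k$ of $y$ on the side of $x$. This block is available.

*The donor.* If $x$ is within $2k$ of an end of the range, use the point site at that end, or the end block given by (A.7). Otherwise, maximality gives
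$$\sum_{x-k<i\le x}r_i-\sum_{x<j\le x+k}r_j=E_{x+k}+E_{x-k}-2E_x\ge M\{2d^\beta-(d+k)^\beta-(d-k)^\beta\}\ge cMk^\beta.$$
Since $r_j\le C$, (A.2) yields
$$\mu(t_{x-k},t_{x+k}]\ge\log(1+cMk^{\beta-1})\ge4u$$
for $M$ large. Round the endpoint indices outwards to multiples of $k$ to obtain the donor.

Both sites lie in the range, within $2k$ of $y$ and of $x$ respectively. For grid indices $y',x'$ in their closures,
$$E_{y'}-E_{x'}\ge Md^\beta-2M(2k)^\beta\ge Md^\beta/2.$$
Consider the integral in (2.3) if $y<x$, and the one in (2.4) if $x<y$. By (A.1), together with $ud\le Cd^\beta$ and $r_j\le C$, this integral is at least $q(M/2-C)d^\beta$. It is also less than $80q\kappa_0k^\beta$. Hence $M\le C(1+\kappa_0)$.

**Step 3: conclusion.** On the range,
$$|\Delta_n(t_j)-\Delta_n(t_i)|\le2M\{|j-i|/m\}^\beta,$$
and the oscillation of $\Delta_n$ on one cell is $O(m^{-\beta})$. This gives asymptotic equicontinuity on $[t_{j_0},t_{j_1}]$, and the assertion about $\tau$.

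It remains to bound $\Delta_n$ at one point. We have $\Delta_n(0)=0$, and $\Delta_n(\infty)$ is tight by Lemma 2.1. If $0<j_0<j_1<m$, apply both parts of Theorem 2.1 with $L=0$, $R=(t_{j_0},t_{j_1}]$ and $u=n^{-1/2}$. Here $\mu(R)\ge c$ by (A.7). It follows that an average of $\Delta_n-W_n$ over the closure of $R$ is tight. Since $W_n$ is uniformly bounded by (A.1), the proof is complete. □

## B Proof of Theorem 2.2

Since $K_n=O_P(1)$, it suffices to consider deterministic sequences of data sets with $K_n\le K$ and $W_n\to w$ uniformly, where $w$ is continuous and satisfies (2.6). From now on, probabilities refer to $\Pi_n$. By Proposition A.1, Lemma 2.1 and monotonicity, $\Lambda/n\to F_0$ uniformly on $[0,\infty]$.

Choose $0=z_0<z_1<\dots<z_p<z_{p+1}=\infty$ with $z_1,\dots,z_p\in S$, and put $U_j=(z_{j-1},z_j]$. Let $\mathcal V$ be the set of $j$ for which the interior of $U_j\cap(0,\tau)$ is a plateau $V_j$, of height $\varphi_j$. Define
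$$x_j=\Delta_n(U_j),\qquad k_j=(\Delta_n-\overline{\Delta_n})\big|_{V_j}\quad(j\in\mathcal V).$$

We claim that these variables are asymptotically independent, that $x_j$ has limit law $\mathcal N(w(U_j),F_0(U_j))$, and that $k_j$ has as its limit the law of $k_\rho$ under $Q_{V_j}^w$.

Every finite collection of plateaus and points of $S$ occurs in such a partition. Together with tightness, the claim therefore gives, jointly with the value at $\infty$,
$$\Delta_n\Rightarrow\overline w+\overline{\tilde B\circ F_0}+\sum_Vk_{\rho_V},$$
where $\tilde B$ is a Brownian motion independent of the $\rho_V$. The theorem then follows from
$$Z_n=\frac n{\Lambda(\infty)}\{\Delta_n-F_0\,\Delta_n(\infty)\}.$$
We prove the claim by a conditional version of the classical comparison of posterior densities on bounded sets.

**Step 1: coordinates.** Fix a dyadic $\delta$. Take $\epsilon>0$ so small that the intervals $I_j=(z_j-\epsilon,z_j+\epsilon]$, $1\le j\le p$, lie in $(0,\tau)$ and are disjoint from each other and from all the $V_j^\delta$. For $j\in\mathcal V$, let $b_j$ be the right end of $V_j^\delta$, and set
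$$\rho_j=\frac{\sqrt n\,\varphi_j}{\lambda(b_j)}\,J\big|_{V_j^\delta},\qquad e_j=n^{-1/2}\,k_{J|(V_j\setminus V_j^\delta)}.$$
By monotonicity, $\lambda(b_j)/n\to\varphi_j$. Hence

$$k_j=e_j+(1+o_P(1))\,k_{\rho_j}.\tag{B.1}$$

It follows that $|\rho_j|$ is tight. Also $0\le e_j\le k_j$, and $e_j$ is linear on $V_j^\delta$. Equicontinuity therefore gives

$$\sup e_j\to0\quad\text{in probability, as }n\to\infty\text{ and then }\delta\to0.\tag{B.2}$$

Since $f_0$ is not constant near $z_j$, we also have $\mu(I_j)\ge c_\epsilon>0$ with probability tending to one.

Let $\mathcal C$ be the $\sigma$-field generated by the shapes on the $I_j$, and by the drops and shapes on the intervals complementary to all the $I_j$ and $V_j^\delta$. The remaining coordinates are $\log\lambda(0)$, the $\mu(I_j)$ and the $\rho_j$. Under $\mathcal L_\nu$ they have a product law, with the densities (2.1) and, for $\rho_j$, a law proportional to

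$$\Big(1+\frac{|\rho_j|}{\sqrt n\,\varphi_j}\Big)^{-\nu(\inf V_j^\delta,\infty)}\,\mathcal L_{\nu|V_j^\delta}(d\rho_j).\tag{B.3}$$

Draw $\lambda$ and $\lambda^\circ$ from $\Pi_n$, conditionally independently given $\mathcal C$, and mark by $\circ$ the quantities computed from $\lambda^\circ$. The function $\sqrt n\log(\lambda/\lambda^\circ)$ has a constant value $c_j$ on the part of $U_j$ outside the $I_i$ and, if $j\in\mathcal V$, to the right of $V_j^\delta$. On $U_j$, put
$$g^*(x)=c_j+\varphi_j^{-1}(\rho_j-\rho_j^\circ)(x,\infty),$$
omitting the second term if $j\notin\mathcal V$. Finally, set
$$y_j=x_j^\circ+\int_{U_j}g^*\,dF_0.$$
Given $\mathcal C$, $\lambda^\circ$ and the $\rho_j$, the change from $(\log\lambda(0),(\mu(I_j))_j)$ to $(y_j)_j$ is affine, with a Jacobian that does not depend on the $\rho_j$.

On a fixed compact interval inside $U_j\cap(0,\tau)$, both $\Lambda$ and $\Lambda^\circ$ have mass within $O_P(\sqrt n)$ of that of $nF_0$. Since $|\rho_j|$ and $|\rho_j^\circ|$ are tight, so are $c_j$ and $y_j$, uniformly in small $\epsilon$.

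**Step 2: the likelihood.** Restrict $y_j,x_j^\circ,|\rho_j|,|\rho_j^\circ|$ to a bounded set. We write $\approx$ for equality up to an error that tends to zero in probability, uniformly on this set, as $n\to\infty$ and then $\epsilon\to0$.

Let $g=\sqrt n(\lambda/\lambda^\circ-1)$. Outside the $I_j$, the difference $g-g^*$ is $O(n^{-1/2})$ in both supremum norm and variation. On each $I_j$, the function $g$ is an affine function of $\psi_{I_j}^\circ$, so it is monotone and bounded. Integration by parts and Proposition A.1 give $x_j\approx y_j$ and

$$\begin{aligned}\ell(\lambda)-\ell(\lambda^\circ)&=\int g\,d(W_n-\Delta_n^\circ)-\frac12\int g^2\,d\mathbb F_n+O(n^{-1/2})\\&\approx\int g^*\,d(w-\Delta_n^\circ)-\frac12\int(g^*)^2\,dF_0.\end{aligned}\tag{B.4}$$

Both $g$ and $g^*$ are constant near $0$ and near $\infty$. This is why no control of $\Delta_n^\circ$ is needed in those regions.

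On $U_j\cap(0,\tau)$ we have, almost everywhere, the orthogonal decomposition
$$g^*=\frac{y_j-x_j^\circ}{F_0(U_j)}+\frac1{\varphi_j}\big(k_{\rho_j}-k_{\rho_j^\circ}\big)',$$
again without the second term if $j\notin\mathcal V$. Also, $\int_Vk_\rho'\,dv=\int_V(v-\overline v)\,d\rho$ for continuous $v$. Insert these identities and (B.1) into (B.4), using $\Delta_n^\circ(\infty)-\Delta_n^\circ(\tau)\to0$ if $\tau<\infty$. We obtain
$$\ell(\lambda)-\ell(\lambda^\circ)\approx\Theta(y,\rho)-\Theta(x^\circ,\rho^\circ),$$
where

$$\Theta(y,\rho)=-\sum_j\frac{\{y_j-w(U_j)\}^2}{2F_0(U_j)}+\sum_{j\in\mathcal V}\Big\{\Psi_{V_j}(\rho_j)-\frac1{\varphi_j}\int e_j^\circ\,d\rho_j\Big\}.\tag{B.5}$$

**Step 3: passage to the limit.** On the bounded set, $\log\lambda(0)$ and the $\mu(I_j)$ stay within $O(n^{-1/2})$ of their values at $\lambda^\circ$, and $\mu^\circ(I_j)\ge c_\epsilon$. So the constraints $\mu(I_j)>0$ hold there for large $n$. The densities (2.1) and the first factor of (B.3) are constant up to a factor $1+o(1)$.

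Consequently, on bounded sets, the conditional law of $(y,\rho)$ given $\mathcal C$ and $\lambda^\circ$ is proportional, up to a factor $\approx1$, to

$$e^{\Theta(y,\rho)}\,dy\prod_{j\in\mathcal V}\mathcal L_{\nu|V_j^\delta}(d\rho_j).\tag{B.6}$$

By Step 1, a sufficiently large bounded set has conditional probability close to one, with high probability. It also has probability close to one under the normalized measure (B.6), uniformly over bounded $e_j^\circ$, because $\int k_\rho\,d\rho\ge c_\delta|\rho|^2$ for measures on $V_j^\delta$. The total variation distance between the two laws therefore tends to zero in probability, as $n\to\infty$ and then $\epsilon\to0$.

The measure (B.6) is a product, and its $y$-factors are the required normal laws. Now let $\delta\to0$. The relations $x_j\approx y_j$, (B.1) and (B.2), together with Lemma 2.2, prove the claim. □
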